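# Limit laws and calibration for multivariate excess mass and dip tests of unimodality

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider tests of the hypothesis that a marginal or conditional density on $\mathbf R^p$ has convex level sets. The observations are independent or exponentially strong mixing, with effective sample size $N$. Besides regularity conditions, we assume that the mode is non-degenerate and that the density is, in a quantitative sense, nowhere else as flat as at the mode. In the plane we show that the excess mass statistic for two disjoint convex sets against one has exact order $N^{-2/3}$, and that its limit law is universal up to an explicit scale factor. The key result is a deterministic inequality for merging two convex sets. For $p\ge3$ the analogous statement, with order $N^{-(p+2)/(p+4)}$, is false even for independent data. We introduce an affine invariant extension of the dip statistic for which it is true in every dimension. The resulting tests have asymptotically exact level at each such null density. They are consistent against every continuous non-unimodal density satisfying mild tail conditions. For independent data and bounded densities with bounded second derivatives, the dip test detects a second mode at the optimal rate, up to an arbitrarily slowly growing factor.

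**Keywords:** conditional distribution, convex sets, dip test, excess mass, level set, metric entropy with bracketing, minimum volume set, strong mixing, unimodality.

## 1 Introduction

The excess mass test of Müller and Sawitzki (1991), which is equivalent to the dip test of Hartigan and Hartigan (1985), is a standard way to decide whether a density on the line has a single mode. Much of the interest in excess mass comes from the fact that its definition makes sense in any dimension (Hartigan 1987, Polonik 1995). To our knowledge, however, the limit law of the test statistic at a regular unimodal density has been known only in dimension one.

Let $(X_t,Y_t)$, $t=1,\dots,n$, be observations in $\mathbf R^d\times\mathbf R^p$. Fix $x$, let $F$ be the conditional distribution of $Y_t$ given $X_t=x$, and let $g$ be its density. With a kernel $K$ and a bandwidth $h$, put

$$\widehat F_n(C)=\sum_{t=1}^n K_t\,1\{Y_t\in C\}\Big/\sum_{t=1}^nK_t,\qquad K_t=K\Big(\frac{X_t-x}{h}\Big).\tag{1.1}$$

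The effective sample size is $N=nh^df(x)/\int K^2$, where $f$ is the density of $X_t$. The problem without covariates is included as the case $d=0$, in which $K_t=1$, $N=n$ and $\widehat F_n$ is the ordinary empirical measure.

We call $g$ *unimodal* if all its level sets $\Gamma_\lambda=\{g\ge\lambda\}$ are convex. For a set function $H$ let

$$E_k(H)=\sup\sum_{i=1}^kH(C_i),\qquad \Delta(H)=E_2(H)-E_1(H),$$

where the supremum is over disjoint compact convex sets, which may be empty. Writing $|C|$ for Lebesgue measure, the excess mass statistic is

$$T_n=\sup_{\lambda>0}\Delta(H_{n,\lambda}),\qquad H_{n,\lambda}(C)=\widehat F_n(C)-\lambda|C|.\tag{1.2}$$

For independent data and $p=1$, Müller and Sawitzki (1991) bounded $T_n$ by $n^{-3/5}$ up to a logarithm. Cheng and Hall (1998) showed that $n^{3/5}T_n$ has a limit law that depends on $g$ only through a scale factor determined at the mode, and they used this to calibrate the test. Polonik (1995) bounded multivariate statistics of this type by the modulus of continuity of the empirical process. For planar convex sets that method gives the order $n^{-4/7}$. Polonik and Yao (2002, §4) proposed the conditional statistic (1.2) for mixing time series and indicated how the same method gives rates for it. Other multivariate procedures use spanning trees (Hartigan and Mohanty 1992), local comparisons (Burman and Polonik 2009, Eckle et al. 2018) or projections (Guo and Shah 2023). None of these gives the null law of (1.2) for $p\ge2$.

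The difficulty is that $E_1$ and $E_2$ both fit noise along the whole contour. A modulus of continuity bounds the two overfitting terms separately, whereas the test statistic is their difference.

In this paper we determine how far the theorem of Cheng and Hall extends. The conditions, stated in §2, include a non-degenerate mode and a bound on the flatness of $g$ elsewhere. Under them we prove the following.

1. For $p=2$ the overfitting terms cancel. The statistic $T_n$ has exact order $N^{-2/3}$ and a universal limit law.
2. For $p\ge3$ and independent data, $T_n$ is of larger order than $N^{-(p+2)/(p+4)}$, the scale that governs $p=1,2$.
3. There is a second affine invariant extension $D_n$ of the univariate statistic. It has order $N^{-(p+2)/(p+4)}$ and a universal limit law for every $p$.

The limit laws are stated in §2. In §3 they are turned into tests, and the power of the tests is studied. §4 discusses the scope of the results, and §5 contains the proofs.

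## 2 The limit laws

The letter $c$ stands for positive constants whose value may change. We use the following conditions; (A2) is void when $d=0$.

**(A1)** The density $g$ is continuous and tends to $0$ at infinity, and $\int\|y\|^{\delta_0}g(y)\,dy<\infty$ for some $\delta_0>0$.

**(A2)** The kernel $K$ is a bounded symmetric density with compact support. The bandwidth satisfies $nh^{d+4}=O(1)$ and $nh^d\ge n^{\delta_1}$ for some $\delta_1>0$. We have $f(x)>0$. For $u$ near $x$, the joint density of $(X_t,Y_t)$ at $(u,y)$ is continuous, and it is twice continuously differentiable in $u$. The second derivatives are dominated by a bounded function $\psi(y)$ with $\int\psi^2/g<\infty$.

**(B1)** The process $\{(X_t,Y_t)\}$ is strictly stationary, and its strong mixing coefficients decay exponentially.

**(B2)** For $k\ge1$, the conditional law of $Y_k$ given $(X_0,Y_0)$ has a density bounded by a constant independent of $k$.

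**(C1)** The density $g$ is unimodal. It is twice continuously differentiable near its mode $y_*$, and $\nabla^2g(y_*)$ is negative definite.

**(C2)** There is a $\kappa>p/2$ with the following property. For each neighbourhood $U$ of $y_*$ there is a constant $A_U$ such that $F(C)\le A_Ut^\kappa$ whenever $\lambda>0$, $0<t\le1$, and $C$ is a convex set, disjoint from $U$, on which $\lambda\le g\le(1+t)\lambda$.

Near the mode, a convex set on which $g$ varies by a factor $1+t$ can have probability of order $t^{p/2}$. Thus (C2) says that the mode is the flattest place. Examples are given in Remark 2.5.

Define the affine invariant $\theta$ and the scale $e_n$ by

$$\theta=\Big\{\frac{\det(-\frac12\nabla^2g(y_*))}{g(y_*)^{p+2}}\Big\}^{1/p},\qquad e_n=(\theta^pN^{p+2})^{-1/(p+4)}.\tag{2.1}$$

Let $W$ be white noise on $\mathbf R^p$, the centred Gaussian process with $EW(C)W(C')=|C\cap C'|$. We take a version that is uniformly continuous in $|C\triangle C'|$ on the simplices of each cube and, if $p=2$, on its convex subsets. Put

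$$G_\tau(C)=W(C)+\int_C(\tau-\|z\|^2)\,dz,\qquad\tau\in\mathbf R.$$

**Theorem 2.1 (Excess mass in the plane)** *Let $p=2$, and suppose that (A1), (A2), (B1), (B2), (C1) and (C2) hold. Then*

$$T_n/e_n=\theta^{1/3}N^{2/3}\,T_n\ \xrightarrow{d}\ Z^\Delta=\sup_{\tau\in\mathbf R}\Delta(G_\tau).$$

*The variable $Z^\Delta$ is finite and positive almost surely, and its distribution function is continuous.*

The cancellation behind this theorem is deterministic.

**Proposition 2.2 (Merging inequality)** *Let $H$ be a signed measure on the bounded Borel sets of $\mathbf R^2$, and let $\Gamma$ be closed and convex. Then*

$$\Delta(H)\le4\sup_{C\cap\Gamma=\emptyset}H(C)+2\sup_{P\subset\Gamma,\ C'}\{-H(P\setminus C')\}.\tag{2.2}$$

*Here $C$ and $P$ are bounded convex Borel sets, the closure of $P$ is a polygon with at most five vertices, and $C'$ is compact and convex. Empty and degenerate sets are allowed.*

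No set on the right of (2.2) can follow a curved contour for long. In higher dimensions the statistic behaves differently.

**Theorem 2.3 (Excess mass beyond the plane)** *Let $p\ge3$ and $d=0$, let the observations be independent, and suppose that (C1) holds. Then $T_n/e_n\to\infty$ in probability.*

We therefore extend the univariate statistic in another way. Simplices are taken to be closed and of positive volume. We say that simplices $S_0,\dots,S_p$ *surround* a simplex $S$ if $S\subset\operatorname{conv}\{y_0,\dots,y_p\}$ for every choice of $y_i\in S_i$. Put

$$D(H)=0\vee\sup\min\{H(S_0),\dots,H(S_p),-H(S)\},\qquad D_n=\sup_{\lambda>0}D(H_{n,\lambda}),$$

where the first supremum is over all such configurations. We call $D_n$ the *simplicial dip*. It is large when a region of low density is enclosed by regions of high density.

A convex set $\Gamma$ either misses some $S_i$ or contains $S$. Hence

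$$D(H)\le0\vee\sup_{S\cap\Gamma=\emptyset}H(S)\vee\sup_{S\subset\Gamma}\{-H(S)\}.\tag{2.3}$$

**Theorem 2.4 (The dip in every dimension)** *For $p=1$ we have $D_n=T_n$. For every $p\ge1$, under (A1), (A2), (B1), (B2), (C1) and (C2),*

$$D_n/e_n\ \xrightarrow{d}\ Z^D_p=\sup_{\tau\in\mathbf R}D(G_\tau).$$

*The variable $Z_p^D$ is finite and positive almost surely, and its distribution function is continuous.*

**Remark 2.5** (a) Both statistics are invariant under non-singular affine maps of $Y_t$, since such a map only rescales $\lambda$. Neither involves smoothing in $y$.

(b) Condition (C2) holds with $\kappa=(p+1)/2$ if $\log g$ is twice continuously differentiable and strongly concave. This follows by applying the first step in the proof of Lemma 5.1 to $\log g$.

It also holds, with the same $\kappa$, for affine images of $g(y)=\varphi(\|y\|)$, provided $-s\varphi'(s)/\varphi(s)$ is bounded below by a positive constant outside each neighbourhood of $0$. In that case the set $C$ lies in a shell $s\le\|y\|\le(1+ct)s$. Being convex, it has volume at most $cs^pt^{(p+1)/2}$, and $s^p\varphi(s)$ is bounded. Normal and Student densities are therefore covered.

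(c) The dependence leaves no trace in the limits, even when $d=0$. Condition (B2) allows $X_t$ to consist of lagged values of $Y_t$. It holds for autoregressions whose additive innovations are independent of the past and have a bounded density.

(d) For $p=1$, Theorem 2.4 gives the null law of the conditional excess mass statistic of Polonik and Yao (2002). For independent data without covariates, that case is the theorem of Cheng and Hall (1998).

## 3 Calibrated tests

The only unknown quantities in (2.1) are $N$ and $\theta$. The first is estimated by $\widehat N=(\sum K_t)^2/\sum K_t^2$. The second can be estimated from minimum volume sets.

Let $\widehat V(a)$ be the infimum of the volumes of ellipsoids $C$ with $\widehat F_n(C)\ge a$. Choose $a_n\to0$ with $a_n\ge1/\log n$, and put

$$\widehat\theta=a_n\vee\frac{\widehat V(2a_n)/\{2\widehat V(a_n)\}-1}{k_p(2^{2/p}-1)\,a_n^{2/p}},\qquad k_p=\frac p{p+2}\,\omega_p^{-2/p},$$

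where $\omega_p$ is the volume of the unit ball. Let $\widehat e_n$ be given by (2.1) with $\widehat\theta$ and $\widehat N$.

Fix $\beta\in(0,1)$. The *dip test* rejects if $D_n/\widehat e_n$ exceeds the upper $\beta$-quantile of $Z_p^D$. For $p=2$, the *excess mass test* rejects if $T_n/\widehat e_n$ exceeds the upper $\beta$-quantile of $Z^\Delta$. Both tests are affine invariant.

**Theorem 3.1 (Level and consistency)** *Suppose that (A1), (A2), (B1) and (B2) hold. The following statements apply to both tests.*

*(i) If (C1) and (C2) hold, the probability of rejection tends to $\beta$.*

*(ii) If $g$ is not unimodal, the probability of rejection tends to $1$.*

We next ask how shallow a second mode can be and still be found. Let $\mathcal G(B,\delta)$ be the class of twice continuously differentiable densities that satisfy $g\le B$ and $\|\nabla^2g\|\le B$, and that have two local maxima $y',y''$ with

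$$\min_{y\in[y',y'']}g(y)\le\min\{g(y'),g(y'')\}-\delta.$$

**Theorem 3.2 (Detection of a second mode)** *Let $d=0$, let the observations be independent, and let $\delta_n\to0$.*

*(i) If $a_n\delta_nn^{2/(p+4)}\to\infty$, the power of the dip test tends to $1$ uniformly over $\mathcal G(B,\delta_n)$.*

*(ii) If $\delta_nn^{2/(p+4)}\to0$ and $B$ is large enough, every test with asymptotic level $\beta$ at the standard normal density has asymptotic power at most $\beta$ along some sequence $g_n\in\mathcal G(B,\delta_n)$.*

**Remark 3.3** (a) The sequence $a_n$ may tend to zero arbitrarily slowly. The gap between (i) and (ii) is therefore an arbitrarily slowly growing factor.

(b) Every non-degenerate normal density has $\theta=\pi$. By Theorems 2.1 and 2.4, the critical values can be approximated by simulating independent normal samples, once for each $p$.

## 4 Discussion

The exponents have a simple explanation. A convex set of volume $v$ carries noise of order $(v/N)^{1/2}$. At the mode, its drift $\int|g-\lambda|$ can be as small as $v^{1+2/p}$, and balancing noise against drift gives $N^{-(p+2)/(p+4)}$. A convex set on one side of a curved contour has drift at least of order $v^{1+2/(p+1)}$, which gives the smaller value $N^{-(p+3)/(p+5)}$. Inequalities (2.2) and (2.3) show that only one-sided sets matter, and so the mode dominates.

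The level in Theorem 3.1 is pointwise in $g$, as in the univariate calibration. Nothing is claimed about it when (C1) or (C2) fails. Already on the line, a shoulder changes the limit (Cheng and Hall 1999). The null hypothesis is convexity of the level sets, so a density with one local maximum and non-convex contours is eventually rejected.

We have not determined the exact order of $T_n$ for $p\ge3$, and we give no fast algorithm for $D_n$. The second statistic of Polonik and Yao (2002, §4), a difference of minimum volumes, is not treated here.

## 5 Appendix: Proofs

Outer probabilities and expectations are understood where necessary. We begin with the deterministic statements.

**Proof of Proposition 2.2:** Denote the two suprema in (2.2) by $\zeta^+$ and $\zeta^-$. Let $C_1,C_2$ be disjoint, compact and convex. If one of them misses $\Gamma$, then $H(C_1)+H(C_2)\le E_1(H)+\zeta^+$.

Otherwise choose coordinates in which $C_1$ lies strictly to the left of the vertical axis and $C_2$ strictly to the right. The set $L=\operatorname{conv}\{(C_1\cup C_2)\cap\Gamma\}$ meets the axis in a segment with top $b$ and bottom $b'$. There are points $z_i,z_i'\in C_i\cap\Gamma$ with $b\in[z_1,z_2]$ and $b'\in[z_1',z_2']$. The line $z_1z_2$ supports $L$ from above, and the line $z_1'z_2'$ supports it from below.

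Let $V$ be the intersection of the two supporting half-planes. Since $C_i\cap\Gamma\subset V$, the set $C_i\setminus V$ is a disjoint union of two convex sets that miss $\Gamma$. Hence

$$H(C_i)\le H(C_i\cap V)+2\zeta^+.$$

Put $P=\operatorname{conv}\{z_1,z_1',z_2,z_2'\}\subset\Gamma\cap V$ and $C=(C_1\cap V)\cup P\cup(C_2\cap V)$. We claim that $C$ is convex. If $b=b'$, then $V$ is a line and the claim is clear.

Otherwise consider a segment from $C_1\cap V$ to $C_2\cap V$. It lies in $V$, so it crosses the axis in $[b,b']$. Three sides of the quadrilateral $z_1bb'z_1'\subset P$ lie on the boundary of the left part of $V$. Followed to the left, the segment can therefore leave this quadrilateral only through $[z_1,z_1']$. That side belongs to $C_1\cap V$, and by convexity so does the rest of the segment. The same holds on the right. Thus $C$ is the convex hull of $(C_1\cup C_2)\cap V$.

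Split $P$ along the axis into a left part $P_1$ and a right part $P_2$. Then

$$E_1(H)\ge H(C)=\sum_{i=1}^2\{H(C_i\cap V)+H(P_i\setminus C_i)\}\ge H(C_1)+H(C_2)-4\zeta^+-2\zeta^-.\qquad\square$$

**Proof that $D_n=T_n$ for $p=1$:** Write $H=H_{n,\lambda}$. Let $S_0,S_1$ surround $S$, and let $C$ be a compact interval. If $C$ misses $S_i$, then $E_2\ge H(C)+H(S_i)$. If $C$ meets both, then $C\supset S$, and approximating $C\setminus S$ from inside gives $E_2\ge H(C)-H(S)$. Hence $\Delta(H)\ge D(H)$.

Conversely, suppose that two disjoint compact intervals have total value $E_1+t$ with $t>0$. Each of them has value at least $t$, and the gap between them has value at most $-t$. After an arbitrarily small enlargement, they surround a closed interval that nearly fills the gap. Hence $D(H)\ge t$. $\square$

We now fix notation for the limit theorems. By affine invariance we may assume that

$$y_*=0,\qquad g(0)=1,\qquad g(y)=1-\theta\|y\|^2+o(\|y\|^2).$$

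We may also assume that $\kappa\le(p+1)/2$. Put

$$\rho=(N\theta^2)^{-1/(p+4)},\qquad\gamma=\frac{2\kappa-p}{\kappa+2}\in(0,\tfrac12),\qquad\text{so that}\qquad e_n=\theta\rho^{p+2}=(\rho^p/N)^{1/2}.$$

Let $Q_r=[-r,r]^p$, and let $r_n$ be the largest power of two not exceeding $\rho^{-1/2}$. Then $\log r_n\asymp\log N\asymp\log n$.

A *test set* is a simplex or, if $p=2$, any bounded convex Borel set. For $p\le2$, let $\mathcal K$ be the class of bounded convex Borel sets. For $p\ge3$, let it be the class of bounded intersections of at most $3p+1$ open or closed half-spaces. Finally, put

$$\xi=\widehat F_n-F,\qquad w_\mu=\min(1,\mu/g),\qquad J_\lambda(A)=\int_A\min(|g-\lambda|,\lambda).$$

**Lemma 5.1** *Let $1\le r\le r_n$, $\lambda>0$ and $b\ge1$. Let $C$ be a bounded convex set on which $\|y\|\ge r\rho$, and suppose that $g\le\lambda$ on $C$ or $g\ge\lambda$ on $C$. Then*

$$b\Big(\frac{\lambda|C|+\rho^p/r}{N}\Big)^{1/2}\le\tfrac12J_\lambda(C)+cb^2r^{-\gamma}e_n.$$

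**Proof:** Put $s=r\rho$. We first show that a convex set $C'$ on which $\|y\|\ge s$ and $\lambda'\le g\le(1+t)\lambda'$, with $t\le1$, satisfies

$$\lambda'|C'|\le cs^{p-2\kappa}t^\kappa.\tag{5.1}$$

Take a cube $U$ about $0$ on which $\nabla^2g\le-\theta I$. The set $C'\setminus U$ is a union of $2p$ convex sets, to which (C2) applies.

On $C'\cap U$ the oscillation of $g$ is at most $t$. By strong concavity at midpoints, this set lies in a ball of radius $c\sqrt t$. Each contour of $g$ is a convex surface, so its area inside the ball is at most $ct^{(p-1)/2}$. Also $\|\nabla g\|\ge\theta s$ on $C'\cap U$. The coarea formula gives $|C'\cap U|\le ct^{p/2}\min(1,\sqrt t/s)$. This implies (5.1), because $0<2\kappa-p\le1$.

Now put $v=\lambda|C|>0$ and $t=\min\{1,(c_0vs^{2\kappa-p})^{1/\kappa}\}$, where $c_0$ is a small constant. The case $v=0$ is trivial.

Suppose that $g\le\lambda$ on $C$. By (5.1), the convex set $C\cap\Gamma_{\lambda/(1+t)}$ has at most half the volume of $C$. Hence $J_\lambda(C)\ge vt/4$.

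Suppose that $g\ge\lambda$ on $C$. By John's theorem, $C$ contains an ellipsoid of volume $c|C|$. Let $y$ belong to the concentric ellipsoid of half the size. If $g(y)<(1+t)\lambda$, some half-space with $y$ on its boundary misses $\Gamma_{(1+t)\lambda}$. This half-space contains a fixed fraction of $C$, which contradicts (5.1) for small $c_0$. Hence $g\ge(1+t)\lambda$ on the smaller ellipsoid, and again $J_\lambda(C)\ge cvt$.

Maximizing over $v$ now gives

$$b(v/N)^{1/2}-\tfrac12J_\lambda(C)\le cb^2\big\{N^{-1}+N^{-(\kappa+1)/(\kappa+2)}s^{-\gamma}\big\}\le cb^2(\rho^2+r^{-\gamma})e_n.$$

The remaining term is $b\{\rho^p/(rN)\}^{1/2}=br^{-1/2}e_n$. Both $\rho^2$ and $r^{-1/2}$ are at most $r^{-\gamma}$. $\square$

By (A1), $\int\min(g,\lambda)\le c(\lambda s^p+s^{-\delta_0})$ for every $s>0$. We can therefore fix $q$ such that, for large $n$,

$$\int\min(g,N^{-q})\le1/N,\qquad F(\mathbf R^p\setminus Q_{N^q})\le1/N.\tag{5.2}$$

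**Lemma 5.2** *(i) For every $\eta>0$ there are random variables $M_n=O_P(1)$, $M_n\ge1$, such that*

$$|\xi(w_\mu1_C)|\le M_nr^\eta\Big(\frac{\mu|C|+\rho^p/r}{N}\Big)^{1/2}$$

*for all $C\in\mathcal K$ and all powers of two $r,\mu$ in either of the following ranges:*

- *$1\le r<r_n$, $1\le\mu\le8$ and $C\subset\rho Q_{2r}$;*
- *$r=r_n$ and $N^{-q}\le\mu\le8$.*

*(ii) For every $R$, the process $W_n(C)=\xi(\rho C)/e_n$, indexed by the sets of $\mathcal K$ in $Q_R$, converges weakly to $W$ in the supremum norm.*

*(iii) We have $\widehat N/N\to1$ in probability, and $\sup|\xi(C)|=O_P(N^{-c})$ over all convex sets. This part does not need (C1) or (C2).*

**Proof:** *Bias.* Put $\widetilde F(\phi)=\sum K_t\phi(Y_t)/(nEK_0)$ and $F_h=E\widetilde F$. By (A2) and Taylor's formula, the density of $F_h$ differs from $g$ by at most $cN^{-1/2}(\psi+g)$. For $0\le\phi\le1$, the Cauchy–Schwarz inequality gives

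$$|(F_h-F)\phi|\le c(F\phi/N)^{1/2},\qquad F_h\phi\le2F\phi+c/N.\tag{5.3}$$

*Finite families.* We use Theorem 2 of Merlevède, Peligrad and Rio (2009), as do Dedecker et al. (2026). For a centred, stationary, exponentially strong mixing sequence bounded by a constant, it gives

$$P\Big(\Big|\sum_{t=1}^nZ_t\Big|\ge s\Big)\le c\exp\Big(-\frac{c's^2}{n\sigma^2+1+s\log^2n}\Big),\qquad\sigma^2=\sum_{k\in\mathbf Z}|\operatorname{Cov}(Z_0,Z_k)|.$$

Apply this to the centred version of $K_t\phi(Y_t)$, where $|\phi|\le1$ and $F_h|\phi|\le v$. Each covariance is at most $ch^dv$. For $k\ne0$ it is also at most $ch^dv\,|\{\phi\ne0\}|$, by (B2). The lags beyond a large multiple of $\log n$ contribute $O(1/n)$, by (B1).

Thus $\sigma^2\le c(\chi h^dv+1/n)$, where $\chi=1$ if $|\{\phi\ne0\}|\le1/\log n$ and $\chi=\log n$ in general. For a family of at most $e^\ell$ such functions, with $\ell\ge1$, a union bound gives

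$$E\max|(\widetilde F-F_h)\phi|\le c\{(\chi v\ell/N)^{1/2}+\ell\log^2n/N\}.\tag{5.4}$$

In particular $\widetilde F(1)=1+O_P\{(\log n/N)^{1/2}\}$. Since $\widehat F_n=\widetilde F/\widetilde F(1)$, it follows that

$$\xi=\{1+o_P(1)\}(\widetilde F-F)+O_P\{(\log n/N)^{1/2}\}F.\tag{5.5}$$

*Chaining.* Fix $r$ and $\mu$. Let $Q=\rho Q_{2r}$ in the first range and $Q=Q_{N^q}$ in the second. In the second range, replacing $C$ by $C\cap Q$ costs $O_P(1/N)$, by (5.2) and (5.3).

Consider the sets with $\mu|C|\le v$, where $v=2^i\rho^p/r$ and $i\ge0$. Since $\mu|Q|r/\rho^p\le(2r)^c$, only $O(\log2r)$ values of $i$ are needed. By John's theorem each such set lies in a rectangular box of volume at most $cv/\mu$ and diameter at most $c\operatorname{diam}Q$. By thickening these boxes and rounding their parameters, we can take them from a fixed family of at most $(2r)^c$ boxes of volume at most $cv/\mu$.

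For $p\ge2$, the convex subsets of the unit cube have $L_1$-entropy with bracketing $O(\epsilon^{-(p-1)/2})$ (Bronshtein 1976; Dudley 1999, §8.4). For polyhedra with a bounded number of faces the entropy is $O(\log(1/\epsilon))$. By affine invariance, our class is therefore covered by $e^{\ell_j}$ brackets $C_j^-\subset C\subset C_j^+\subset Q$ with

$$\mu|C_j^+\setminus C_j^-|\le v2^{-j},\qquad\ell_j\le c(\log2r+2^{j/2}).$$

Note that $F(w_\mu1_A)\le\mu|A|$. Telescope $1_C$ along $C_0^-,\dots,C_{j_1}^-$, and bound the remainder by the last bracket. If $v2^{-j_1}\ge c/N$, then (5.3) and (5.4) give

$$E\sup|(\widetilde F-F_h)(w_\mu1_C)|\le c\sum_{j=0}^{j_1}\Big\{\Big(\frac{\chi v2^{-j}\ell_j}N\Big)^{1/2}+\frac{\ell_j\log^2n}N\Big\}+cv2^{-j_1}.\tag{5.6}$$

Take $2^{j_1}\asymp(Nv)^{2/3}$. Since $Nv$ is at least a positive power of $n$, the terms outside the square roots add up to $o\{(v/N)^{1/2}\}$. The whole bound is therefore at most $c(\chi v\log(2r)/N)^{1/2}$. Here $\chi=1$ in the first range and $\chi\asymp\log r$ in the second.

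Divide by $r^\eta(v/N)^{1/2}$ and sum over $v$, $\mu$ and $r$. The sum is bounded. Together with (5.3) and (5.5), this proves (i). For the last term of (5.5) we use $F(Q)=o(1/\log n)$ in the first range, and $\log n=o(r_n^\eta)$ in the second.

*Weak convergence.* On $\rho Q_R$, the bias and the last term of (5.5) are $O_P\{\rho^p(\log n/N)^{1/2}\}=o_P(e_n)$. Starting the sum in (5.6) at $j_0$ approximates the process by one with finitely many values, with expected error $c2^{-j_0/4}+o(1)$. It remains to check the finite-dimensional distributions.

Let $\phi$ be bounded with compact support, and put $Z_t=K_t\phi(Y_t/\rho)$. Then $\operatorname{Var}Z_0\sim h^d\rho^pf(x)\int K^2\int\phi^2$, where the factors involving $h$, $f$ and $K$ are absent if $d=0$. The other covariances sum to $O(h^d\rho^{2p}\log n+1/n)$, which is of smaller order.

Divide the sample into alternating blocks of lengths $\log^3n$ and $\log^2n$. The short blocks are negligible in variance. By (B1), the characteristic function of the sum over the long blocks factorizes up to $o(1)$. Each block sum is $O(\log^3n)$, while the total variance is of order $N\rho^p\ge n^c$. Lindeberg's condition therefore holds, and $\xi\{\phi(\cdot/\rho)\}/e_n$ is asymptotically $\mathcal N(0,\int\phi^2)$. This proves (ii).

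*Part (iii).* The variance bound above applies to both $K_t$ and $K_t^2$, and it gives $\widehat N/N\to1$. Next divide $Q_s$ into cells of side about $s^{-p}$. The cells that meet the boundary of a convex set have total volume $O(1/s)$. The sum of $|\xi|$ over all cells is $O_P\{s^{p(p+1)}(\log n/N)^{1/2}\}$. The mass outside $Q_s$ is $O_P(s^{-\delta_0}+1/N)$. Take $s$ to be a small power of $N$. $\square$

The next lemma shows that one-sided sets gain very little away from the mode, simultaneously at all levels. Write $A^R=A\setminus\rho Q_R$.

**Lemma 5.3** *There are $M_n'=O_P(1)$ such that the following hold for all $\lambda>0$ and all powers of two $R\in[1,r_n]$.*

*(i) If $A$ is a test set and $g\le\lambda$ on $A^R$, then*
$$H_{n,\lambda}(A^R)\le-\tfrac12\int_{A^R}(\lambda-g)+M_n'R^{-\gamma/2}e_n.$$

*(ii) If $A$ is a simplex in $\Gamma_\lambda$, or if $p=2$ and $A=P\setminus C'$ is as in (2.2) with $\Gamma=\Gamma_\lambda$, then*
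$$-H_{n,\lambda}(A^R)\le M_n'R^{-\gamma/2}e_n.$$

**Proof:** The case $\lambda>2$ follows from the case $\lambda=2$. Suppose that $\lambda<N^{-q}$. By (5.2) and (5.3), in (i) we have $\widehat F_n(A^R)\le\widehat F_n\{g\le N^{-q}\}=O_P(1/N)$. In (ii) we have $\lambda|\Gamma_\lambda|\le1/N$. Since $1/N\asymp\rho^2e_n$, both claims follow.

Now let $N^{-q}\le\lambda\le2$. For each power of two $r\in[R,r_n)$, divide $\rho(Q_{2r}\setminus Q_r)$ into $2p$ boxes, said to have rank $r$. Divide $\mathbf R^p\setminus\rho Q_{r_n}$ into $2p$ unbounded boxes of rank $r_n$. We treat $B=A\cap Q$ separately for each box $Q$.

On a box of rank below $r_n$ we have $g\ge1/2$. There we may assume that $\lambda\ge1/2$. Indeed, for smaller $\lambda$ the set $B$ is empty in case (i), and $-H_{n,\lambda}(B)\le-H_{n,1/2}(B)$ in case (ii).

Let $\mu$ be the power of two in $[2\lambda,4\lambda)$. In case (i), $w_\mu=1$ on $B$, and $H_{n,\lambda}(B)=\xi(w_\mu1_B)-J_\lambda(B)$. In case (ii),

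$$-H_{n,\lambda}(B)\le\lambda|B|-\widehat F_n(w_\mu1_B)\le|\xi(w_\mu1_B)|-J_\lambda(B).$$

After summing over the boxes, it therefore suffices to prove that

$$|\xi(w_\mu1_B)|\le\tfrac12J_\lambda(B)+cM_n^2r^{-\gamma/2}e_n.\tag{5.7}$$

If $A$ is a test set, then $B\in\mathcal K$. In that case (5.7) follows from Lemma 5.2(i) with $\eta=\gamma/8$ and Lemma 5.1.

It remains to treat $B=(P\cap Q)\setminus C'$ in the plane. We use an elementary cap covering in the spirit of Bárány and Larman (1988). Split $P\cap Q$ into at most seven disjoint convex pieces whose closures are triangles. A piece of area zero is handled directly by Lemma 5.2(i). Consider a piece whose closure $S$ has positive area. Let $a$ be the supremum of the areas of convex subsets of $S\setminus C'$, and put $a'=a+\rho^p/(r\lambda)$.

Divide $S$ into three convex parts according to which barycentric coordinate is largest. On one such part, let $y_1,y_2$ be the other two coordinates. Since $y_1+y_2\le2/3$, the parallelogram $[y_1/2,3y_1/2]\times[y_2/2,3y_2/2]$ lies in $S$. If its centre is not in $C'$, then a half-plane disjoint from $C'$ contains half of it. Hence $y_1y_2\le a/|S|$ at every point of the part outside $C'$.

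These points are covered by the disjoint cells

$$\{2^{-j-1}<y_1\le2^{-j},\ y_2\le2^{j+1}a'/|S|\},\quad0\le j<j_0,\qquad\text{and}\qquad\{y_1\le2^{-j_0}\},$$

where $j_0$ is the least non-negative integer with $2^{-j_0}\le a'/|S|$. Each cell meets $S$ in area at most $2a'$. We have $|S|\le(4r\rho)^2$ if $r<r_n$, and $\lambda|S|\le F(S)\le1$ in all cases. Hence $j_0\le c\log2r$.

The portion of the piece that lies in a given part and cell, and outside $C'$, is a difference of two nested convex sets of area at most $2a'$. By Lemma 5.2(i), the piece contributes at most

$$cM_nr^{\gamma/8}\log(2r)\Big(\frac{\lambda a+\rho^p/r}N\Big)^{1/2}$$

to the left side of (5.7). Apply Lemma 5.1 to a convex subset of $S\setminus C'$ with area at least $a/2$, and sum over the pieces. This gives (5.7). $\square$

Let $\Phi$ stand for $D$ or, when $p=2$, for $\Delta$. Write $\lambda=1-\theta\rho^2\tau$ with $\tau<1/(\theta\rho^2)$, and put

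$$G_{n,\tau}(C)=\frac{H_{n,\lambda}(\rho C)}{e_n}=W_n(C)+\int_C\{\tau-q_n(z)\}\,dz,\qquad q_n(z)=\frac{1-g(\rho z)}{\theta\rho^2}.$$

The function $q_n$ is non-negative and non-decreasing along rays from $0$, and it converges to $\|z\|^2$ locally uniformly. The normalized statistic is $\sup_\tau\Phi(G_{n,\tau})$.

Let $\Phi^R$ be defined like $\Phi$, but using only sets in $Q_R$. It is Lipschitz continuous in the supremum norm over test sets in $Q_R$. Moreover,

$$\text{if }H(C)\le\epsilon\text{ for all test sets }C\not\subset Q_R,\text{ then }\ \Phi(H)\vee\epsilon=\Phi^R(H)\vee\epsilon.\tag{5.8}$$

For $D$ this holds because $S_0,\dots,S_p\subset Q_R$ implies $S\subset Q_R$. For $\Delta$, suppose first that $E_1^R\le\epsilon$. Then $E_1\le\epsilon$, and both differences are at most $\epsilon$, because $E_2\le2E_1$ and $E_2^R\le2E_1^R$. Otherwise $E_1=E_1^R$, and $E_2^R\le E_2\le E_2^R\vee(E_1+\epsilon)$.

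**Lemma 5.4** *Let $\epsilon>0$.*

*(i) There is a $\Lambda$ such that $\limsup_nP\{\sup_{|\tau|\ge\Lambda}\Phi(G_{n,\tau})>\epsilon\}\le\epsilon$.*

*(ii) For every $\Lambda$ there is an $R$ such that $\limsup_nP\{\sup_{|\tau|\le\Lambda}\sup_{C\not\subset Q_R}G_{n,\tau}(C)>\epsilon\}\le\epsilon$, where $C$ ranges over test sets.*

*Both statements also hold with $G_\tau$ in place of $G_{n,\tau}$.*

**Proof:** Choose a power of two $R_0$ so large that $M_n'R_0^{-\gamma/2}\le\epsilon/12$ with probability at least $1-\epsilon/2$, for large $n$. Put

$$\omega_n(b)=\sup\{|W_n(C)-W_n(C')|-b|C\setminus C'|:\ C'\subset C\subset Q_{R_0},\ C,C'\in\mathcal K\}.$$

By Lemma 5.2(ii), if $b$ is large then $\omega_n(b)\le\epsilon/12$ with probability at least $1-\epsilon/2$, for large $n$. We work on the intersection of these two events.

(i) Take $\Lambda\ge2b\vee4pR_0^2$. For $|\tau|\ge\Lambda$ and large $n$, we have $|\tau-q_n|\ge b$ on $Q_{R_0}$. Apply (2.2) or (2.3) with $\Gamma=\rho^{-1}\Gamma_\lambda$. For each set on the right side, the part in $Q_{R_0}$ contributes at most $\omega_n(b)$. By Lemma 5.3, the part outside contributes at most $\epsilon/12$. Hence $\Phi(G_{n,\tau})\le\epsilon$.

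(ii) Choose $R_0$ so that also $R_0^2>2\Lambda$. Then $q_n>\Lambda$ outside $Q_{R_0}$ for large $n$. Let $R\ge4R_0$, let $C$ contain a point $z\notin Q_R$, and put $C_0=C\cap Q_{R_0}$.

The set $(C_0+z)/2$ is contained in $C$ and has volume $2^{-p}|C_0|$. It lies outside $Q_{R/4}$, where $q_n\ge R^2/32$ for large $n$. By Lemma 5.3(i),

$$G_{n,\tau}(C)\le W_n(C_0)+\big\{\Lambda-2^{-p-1}(R^2/32-\Lambda)\big\}|C_0|+\epsilon/12.$$

For large $R$, the right side is at most $\omega_n(b)+\epsilon/12<\epsilon$.

To transfer (ii) to $G$, restrict $C$ to a larger cube, apply Lemma 5.2(ii) and the portmanteau theorem, and let the cube grow. Statement (ii) and (5.8) then show that $\tau\mapsto\Phi(G_{n,\tau})$ converges weakly to $\tau\mapsto\Phi(G_\tau)$, uniformly on compact intervals. The portmanteau theorem now transfers (i) in the same way. $\square$

**Proof of Theorems 2.1 and 2.4:** Put $Z=\sup_\tau\Phi(G_\tau)$ and $Z_{\Lambda,R}=\sup_{|\tau|\le\Lambda}\Phi^R(G_\tau)$. By Lemma 5.4 and (5.8), for suitable $\Lambda$ and $R$,

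$$Z\vee\epsilon=Z_{\Lambda,R}\vee\epsilon\quad\text{with probability at least }1-2\epsilon.\tag{5.9}$$

The same holds asymptotically for the sample versions. The sample version of $Z_{\Lambda,R}$ converges in distribution to $Z_{\Lambda,R}$, by Lemma 5.2(ii) and the continuous mapping theorem. Letting $\epsilon\to0$ proves the asserted convergence, and it shows that $Z<\infty$.

*Positivity.* Any ball contains disjoint simplices whose volumes tend to zero. Their values under $G_0$ are independent normal variables, and the ratio of mean to standard deviation tends to zero. Almost surely, therefore, every ball with rational centre and radius contains simplices of both signs.

Take positive simplices near the vertices of a large simplex and a negative one near its centre. This gives $D(G_0)>0$. In the plane we also get $E_1(G_0)>0$. By Lemma 5.4(ii), $E_1(G_0)=E_1^R(G_0)$ for some finite random $R$. Adding a positive simplex outside $Q_R$ gives $\Delta(G_0)>0$.

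*Continuity.* Suppose that $P(Z=z)=\pi_0>0$ for some $z>0$, and take $\epsilon<\min(z/2,\pi_0/6)$. Choose $\Lambda$ and $R$ with room to spare, so that (5.9) holds for all parameter values in a neighbourhood of $(\Lambda,R)$.

Let $Z^{(a)}_{\Lambda,R}$ be defined like $Z_{\Lambda,R}$, with $\|z\|^2$ in the drift multiplied by $a^{(p+4)/2}$. Since $a^{-p/2}W(a\,\cdot)$ is again white noise,

$$Z^{(a)}_{\Lambda,R}\overset d=a^{-p/2}Z_{a^{-p/2}\Lambda,\,aR}.$$

For $a$ near $1$, the left side therefore has an atom of mass at least $\pi_0-2\epsilon$ at $a^{-p/2}z$.

The change of drift on $Q_R$ tends to zero in $L_2$ as $a\to1$. By the Cameron–Martin theorem, the law of $Z^{(a)}_{\Lambda,R}$ tends to that of $Z_{\Lambda,R}$ in total variation. Using (5.9) again, we get $P(Z=a^{-p/2}z)\ge\pi_0-5\epsilon>0$ for every $a$ near $1$. A distribution cannot have uncountably many atoms. $\square$

**Proof of Theorem 2.3:** We use the same normalization, so that $g\le1$. The first step is a one-sided form of a construction of Dudley (1982). Put

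$$s(m)=c_1(m\log m)^{1/2}\quad(p=3),\qquad s(m)=c_1m^{(p-1)/(p+1)}\quad(p\ge4).$$

We claim that the following holds for a small constant $c_1$. Given a Poisson process of intensity $m$ on $[0,1]^p$, with probability tending to one some compact convex set $C$ contains at least $m|C|+s(m)$ points.

We construct $C$ as the region under a concave graph over $[0,1]^{p-1}$. Start from $1/2-\|y\|^2/(4p)$ and proceed in $k$ stages. At stage $j$, divide the base into cells of side $\sigma_j$. Over each cell we may add a rescaled copy of a fixed smooth non-negative bump. It has height $b_j=c_0\sigma_j^2/k$, is supported in the cell, and equals $b_j$ on the concentric cell of half the side. For small $c_0$, the graph remains concave and below $1$, whatever choices are made.

The *core* of a bump is the region over the smaller cell, at heights between $b_j/2$ and $b_j$ above the current graph. Add the bump if and only if its core contains more points than expected. For $p=3$, take $\sigma_j=2^{-j}$ and $k=\lfloor\frac18\log_2m\rfloor$. For $p\ge4$, take $k=1$ and $\sigma_1\asymp m^{-1/(p+1)}$.

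The bumps after stage $j$ have total height less than $b_j/2$. Hence the cores are disjoint, and the final set contains the accepted cores and misses the rejected ones. The counts in the cores are independent Poisson variables with means $cm\sigma_j^{p+1}/k\ge c$. Given these counts, the process outside the cores is still Poisson.

The excess number of points in $C$ therefore has variance $O(m)$. Its mean is at least $c\sum_j\sigma_j^{1-p}(m\sigma_j^{p+1}/k)^{1/2}\ge2s(m)$. Chebyshev's inequality proves the claim.

Now put

$$m=n^{4/(p+4)}(\log n)^{-1/2},\qquad\epsilon=s(m)/m,\qquad\lambda=1+\epsilon/2,\qquad t=\epsilon n^{2/(p+4)}.$$

If $p=3$, then $t\asymp(\log n)^{3/4}$. If $p\ge4$, then $t$ is at least a positive power of $n$. In both cases $s(m)/(ne_n)\to\infty$.

On a ball of radius $c\sqrt\epsilon$ about $0$ we have $g\ge1-\epsilon/16$. Since $\epsilon\sqrt n\to\infty$, Poissonization and thinning show that, with probability tending to one, the sample contains a Poisson process of intensity $n'=n(1-\epsilon/8)$ on this ball.

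Place $p+1$ cubes of volume $m/n'$ in the ball, at the vertices of a regular simplex centred at $0$ with diameter of order $\sqrt\epsilon$. Their sides are $o(\sqrt\epsilon)$. By the claim, with probability tending to one each cube contains a compact convex set $C$ with

$$nH_{n,\lambda}(C)\ge s(m)-(n\lambda-n')m/n'\ge s(m)/4.$$

Let $\widehat C$ maximize $H_{n,\lambda}$ over compact convex sets. If $\widehat C$ misses one of the cubes, then $T_n\ge s(m)/(4n)$, as required.

Otherwise $\widehat C$ contains a ball of radius $c\sqrt\epsilon$ about $0$. Since $H_{n,\lambda}(\widehat C)>0$, we then have

$$v_1:=c\epsilon^{p/2}\le|\widehat C|\le1,\qquad\widehat C\subset Q_{n^c},\qquad\xi(\widehat C)\ge\epsilon|\widehat C|/2.$$

For independent data, the classical Bernstein inequality gives (5.6) with $\chi=1$ and without the factor $\log^2n$. Apply it to all convex subsets of $Q_{n^c}$ of volume at most $v$, with $\ell_j\le c(\log n+2^{j(p-1)/2})$ and $2^{j_1}\asymp(nv)^{2/(p+1)}$. This gives

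$$E\sup|\xi(C)|\le cv(nv)^{-2/(p+1)}\log n.$$

Use Markov's inequality and sum over dyadic $v\ge v_1$. The probability of the second case is then at most $c\epsilon^{-1}(nv_1)^{-2/(p+1)}\log n$. This is $O\{(\log n)^{-5/16}\}$ for $p=3$, and $O(t^{-p/(p+1)}\log n)$ for $p\ge4$. Both bounds tend to zero. $\square$

For the results of §3 we need a geometric observation. Let $y\in[y',y'']$ be at distance at least $s$ from both ends. Then there are points $y_0,\dots,y_p$, each within $s/2$ of one of the ends, and a constant $c_2\in(0,1/2)$ depending only on $p$, such that

$$\text{any simplices within }c_2s\text{ of }y_0,\dots,y_p\text{ surround any simplex within }c_2s\text{ of }y.\tag{5.10}$$

To see this, suppose that $y'$ is the nearer end. Take $y_0=y''$. Let $y_1,\dots,y_p$ be the vertices of a regular simplex of circumradius $s/2$, centred at $y'$ and orthogonal to the segment; for $p=1$ take $y_1=y'$. The convex hull of these points contains a ball of radius $2c_2s$ about $y$. Moving each point by at most $c_2s$ changes the support function of the hull by at most $c_2s$.

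**Proof of Theorem 3.1:** (i) Let $V(a)$ be the population version of $\widehat V(a)$. Balls about $0$ give an upper bound for it, and level sets give a lower bound. The two bounds agree to second order:

$$V(a)=a\big[1+k_p\theta a^{2/p}\{1+o(1)\}\big],\qquad a\to0.$$

By Lemma 5.2(iii), $\widehat V(a)$ lies between the values of $V$ at $a\pm O_P(N^{-c})$. Since $a_n\ge1/\log n$, we obtain $\widehat\theta\to\theta$ and $\widehat e_n/e_n\to1$ in probability. The limit laws are continuous, so (i) follows.

(ii) Since $\widehat\theta\ge a_n$, we have $\widehat e_n\to0$ in probability. Put $H_\lambda=F-\lambda|\cdot|$. By Lemma 5.2(iii), it suffices to find a level with $\Phi(H_\lambda)>0$.

As $g$ is not unimodal, there are $\lambda>0$ and $y\in[y',y'']$ with $g(y)<\lambda<\min\{g(y'),g(y'')\}$. By continuity and (5.10), $D(H_\lambda)>0$.

For $p=2$, suppose that $\Delta(H_\lambda)=0$ for all $\lambda$. Let $0<\lambda<\sup g$, and let $L_\lambda$ be the closed convex hull of $\{g>\lambda\}$. By Blaschke's selection theorem, $E_1(H_\lambda)$ is attained by a subset of $L_\lambda$. This subset contains $\{g>\lambda\}$, since otherwise we could add a small disc. So $L_\lambda$ itself is a maximizer. We draw two conclusions.

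- The integral of $g-\lambda$ is non-negative along every chord through the interior of $L_\lambda$. Otherwise we could remove a thin strip.
- We have $g\ge\lambda$ on the boundary of $L_\lambda$. Otherwise, cut $L_\lambda$ along an interior chord that ends at an offending point. That point is an extreme point of each half. We could remove a small cap around it from one half, and then separate the halves at arbitrarily small cost.

Since $g$ is not unimodal, there is a point $y$ with $g(y)<\lambda^*:=\sup\{\lambda:y\in L_\lambda\}$. It belongs to $L^*=\bigcap_{\lambda<\lambda^*}L_\lambda$. If it lay on the boundary of $L^*$, it would be a limit of boundary points of $L_\lambda$ as $\lambda\uparrow\lambda^*$. The second conclusion would then give $g(y)\ge\lambda^*$. So $y$ is interior to $L^*$.

By the definition of $\lambda^*$, the point $y$ is not in the open convex set $\operatorname{conv}\{g>\lambda^*\}$. Hence $g\le\lambda^*$ on some line through $y$. The integral of $g-\lambda$ over the chord of $L_\lambda$ on this line is at most $-c+(\lambda^*-\lambda)\operatorname{diam}L_\lambda$. For $\lambda$ close to $\lambda^*$ this is negative, which contradicts the first conclusion. $\square$

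**Proof of Theorem 3.2:** (i) Let $y$ minimize $g$ on $[y',y'']$. Put $\lambda=g(y)+\delta_n/2$ and $s=\{\delta_n/(2B)\}^{1/2}$.

The gradient vanishes at $y'$ and $y''$, so $g\ge\lambda+\delta_n/4$ within distance $s$ of either point. In particular, $y$ is at distance at least $s$ from both. On the half-ball of radius $s$ about $y$ where $\langle\nabla g(y),\cdot-y\rangle\le0$, we have $g\le\lambda-\delta_n/4$.

By (5.10) there are simplices $S_0,\dots,S_p$ and $S$, with volumes of order $s^p$, such that the $S_i$ surround $S$ and

$$\min\{H_\lambda(S_0),\dots,H_\lambda(S_p),-H_\lambda(S)\}\ge c\delta_n^{(p+2)/2}.$$

The corresponding empirical values have standard deviations at most $c(\delta_n^{p/2}/n)^{1/2}=o(\delta_n^{(p+2)/2})$. Also

$$\widehat e_n\le(a_n^pn^{p+2})^{-1/(p+4)}=o(\delta_n^{(p+2)/2}).$$

All these bounds are uniform over $\mathcal G(B,\delta_n)$, so Chebyshev's inequality proves (i).

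(ii) Let $g$ be the standard normal density. Choose a smooth, compactly supported $\phi$ with $\int\phi=0$ such that $\phi(z)-g(0)\|z\|^2/2$ has strict local maxima at two points $\pm z_0$, with values exceeding its value at $0$ by $2$. Put $g_n=g+\delta_n\phi(\cdot/\sqrt{\delta_n})$.

For $B$ and $n$ large, $g_n\in\mathcal G(B,\delta_n)$. Moreover,

$$n\int(g_n-g)^2/g=O(n\delta_n^{(p+4)/2})\to0.$$

Hence the total variation distance between the laws of the two samples tends to zero. $\square$
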